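# Three invalid instrumental variables identify a dynamic feedback network from cross-sectional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that infer bi-directional effects from invalid instruments treat the data as the fixed point of a feedback loop whose disturbances are constant in time. If the disturbances fluctuate, identification by covariance heterogeneity can report feedback that does not exist. We show that the same fluctuations provide a new source of identification. We consider a stable linear dynamical system of $d$ traits, observed once per subject, with hidden confounding of arbitrary strength, dimension and autocorrelation. Each instrument changes the level and variability of one hidden pathway, which may feed into every trait. In the static model, no number of such instruments is informative. We prove that in the dynamic model three of them identify all direct effects, including all feedback loops, and that two do not. The result holds for every $d\ge2$, every drift matrix with distinct eigenvalues, unknown noise spectra, and almost all pathway loadings. For instruments acting through $s$ pathways, generic identification is possible exactly when $s\le d/2$. For single-pathway instruments the identifying equations are linear, and they yield consistent discovery and root-$n$ inference.

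## 1 Introduction

### 1.1 Motivation

Two traits can cause each other because they interact over time. Most biobank analyses, however, use one measurement per subject. The usual bridge between process and data is a deterministic equilibrium: each subject's disturbances stay fixed while the traits converge to the solution of a simultaneous equation model (Fisher, 1970; Lauritzen and Richardson, 2002).

Li, Duan and Li (2024) adopt this interpretation. They identify one direction of a loop from mean associations, by a plurality rule for instrumental variables (IVs), and the other direction from covariance heterogeneity. They pose the extension to networks with feedback as an open direction.

The two steps depend on the equilibrium assumption in different ways. Mean associations obey the same equations whether or not disturbances fluctuate. Covariances do not, because they also reflect adjustment speeds and autocorrelations, which a cross-section does not record. Since diet, activity and stress all fluctuate, it matters what covariance heterogeneity identifies once the equilibrium assumption is removed.

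A second difficulty in Mendelian randomization is correlated pleiotropy, in which a variant acts on a hidden common cause of the traits (Morrison et al., 2020). In a static model such a variant can mimic any causal effect. We show that fluctuating disturbances make exactly these variants informative.

### 1.2 Prior works

The majority and plurality rules require enough valid IVs (Kang et al., 2016; Guo et al., 2018). Identification by heteroscedasticity dispenses with valid IVs but requires that the IVs leave the confounding covariance unchanged (Rigobon, 2003; Lewbel, 2012; Tchetgen Tchetgen et al., 2021). Its network versions, for cyclic graphs (Rothenhäusler et al., 2015) and acyclic graphs (Zou, Li and Lin, 2026), need the noise variance of every trait to vary. Mo and Zhao (2026) identify a two-trait loop when the direct effects of many variants are independent across traits and non-Gaussian. All these models are static.

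Continuous Lyapunov models describe cross-sections of a process driven by white noise (Varando and Hansen, 2020). With known diagonal diffusion, the drift on a known graph is globally identifiable exactly when the graph has no two-cycles (Dettling et al., 2023). Recent work treats interventions (Lorch et al., 2024), signs of effects (van Seeventer and Salehkaleybar, 2026), and reciprocal edges with latent variables (Garcez Vicente and Salehkaleybar, 2026). We assume neither white noise, nor a known graph, nor known intervention targets.

Our starting identity comes from control theory. Georgiou (2002) characterized the state covariances that a *known* linear system can produce from inputs of unknown spectrum. Hilfinger et al. (2016) used related identities to test partially specified biochemical models. We study the inverse problem, in which the system and the input directions are both unknown.

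### 1.3 Our contributions

First, we show that the mean and covariance associations of a single-pathway IV give $d(d-1)/2$ linear equations for the total-effect matrix, free of all noise spectra. For two traits they reveal the direction of the IV's direct effects, so the exclusion restriction of a single IV becomes testable.

Second, we prove that three such IVs identify a network of any size and that two do not. This is the main result. Only three scalar sources are perturbed, and all three may be confounders.

Third, we determine how many pathways an IV can act through before identification is lost. We also treat IVs with completely unrestricted mean effects.

Fourth, we give a consistent discovery method with asymptotically normal estimates, which does not need to know which IVs satisfy the model.

### 1.4 Organization

Section 2 sets up the model, Section 3 states the identification results, and Section 4 gives the method. Section 5 discusses limitations. All proofs are in the supplementary material that follows it.

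We write $u\circ v=uv^\top+vu^\top$ and $\mathcal L_N(S)=NS+SN^\top$. The imaginary unit is $\mathrm i$, and $a^*$ is the conjugate transpose of $a$. A matrix is *stable* if its eigenvalues have positive real parts. For stable $N$, the map $\mathcal L_N$ is invertible on symmetric matrices. A vector $b$ is *cyclic* for $M$ if $b,Mb,\dots,M^{d-1}b$ is a basis. Matrix norms are Frobenius norms.

## 2 Model set-up

The traits $V(t)\in\mathbb R^d$, $d\ge2$, of a subject follow

$$
\dot V(t)=-MV(t)+R(t),\qquad M=\Theta(I-B). \tag{1}
$$

The drift $M$ is stable, $\Theta$ is a positive diagonal matrix of adjustment rates, and $B$ has zero diagonal. For $j\ne l$, the entry $B_{jl}=-M_{jl}/M_{jj}$ is the long-run direct effect of trait $l$ on trait $j$. The causal graph is the support of $B$ and may contain cycles. The matrix $A=M^{-1}$ gives the long-run total effects of the inputs. The unit of time cannot be identified, so the aim is to find $M$ up to a positive scalar. This determines $B$ and the ratios of the rates.

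We observe $V=V(0)$ and binary candidate IVs $Z_1,\dots,Z_p$. For an IV with more levels, compare any two. Given $Z_k=z$, the input $R$ is second-order stationary with mean $m_{k,z}$ and matrix spectral measure $F_{k,z}$, where $\int(1+\omega^2)^{-1}\operatorname{tr}F_{k,z}(d\omega)<\infty$. This includes white noise. The coordinates of $R$ may be dependent at all lags, so hidden confounding is unrestricted. The process $V$ is the stationary solution of (1).

If $R$ is constant in time, then $V=BV+\Theta^{-1}R$, which is the static model. In general, the observable contrasts

$$
\gamma_k=E(V\mid Z_k=1)-E(V\mid Z_k=0),\qquad
\Delta_k=\operatorname{Cov}(V\mid Z_k=1)-\operatorname{Cov}(V\mid Z_k=0)
$$

satisfy

$$
\gamma_k=A(m_{k,1}-m_{k,0}),\qquad
\Delta_k=\int(M+\mathrm i\omega I)^{-1}(F_{k,1}-F_{k,0})(d\omega)\,(M^\top-\mathrm i\omega I)^{-1}. \tag{2}
$$

**Example 1 (spurious feedback).** Let $\dot X=-X+\eta$ and $\dot Y=-Y+\beta X+\zeta$, so that $Y$ does not affect $X$. Let $\eta$ and $\zeta$ be independent white noises whose intensities rise by $2$ and $2\kappa>0$ when an IV changes from 0 to 1. Then

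$$
\Delta_{XX}=1,\qquad \Delta_{XY}=\beta/2,\qquad \Delta_{YY}=\beta^2/2+\kappa .
$$

Suppose that $\beta$ has been correctly obtained from valid IVs. The covariance heterogeneity step of Li, Duan and Li (2024) then targets the reverse effect

$$
\frac{\Delta_{XY}-\beta\Delta_{XX}}{\Delta_{YY}-\beta\Delta_{XY}}=-\frac{\beta}{2\kappa},
$$

although the true value is zero. Their equilibrium assumption therefore cannot simply be dropped.

**Definition 1.** The IV $Z_k$ is *single-pathway* if, for some loading $b_k\ne0$ and some signed symmetric measure $\mu_k$,

$$
m_{k,1}-m_{k,0}=b_k,\qquad F_{k,1}-F_{k,0}=b_kb_k^\top\mu_k .
$$

It is *fluctuating* if, in addition, $\mu_k$ has one sign and infinite support.

For instance, let $R(t)=\xi(t)+(1+\kappa Z_k)W(t)b$ with $\kappa>0$ and with $\xi$, $W$, $Z_k$ independent. The variant multiplies the activity $W$ of a pathway. It is fluctuating if $EW\neq0$ and $W$ has a spectral density, whatever that density and whatever the stationary process $\xi$. When $b$ has several nonzero entries, the pathway is itself a hidden confounder, and the IV is invalid for every effect among the traits it feeds.

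We call a drift *compatible* if some model with that drift generates the observed law. Unless stated otherwise, a competing model need only make the IVs single-pathway. It need not make them fluctuating.

If $\mu_k$ is concentrated at zero, as in the static model, then $\Delta_k$ is a multiple of $\gamma_k\gamma_k^\top$. In a fully static model, every drift $M'$ is compatible: replace $R$ by $M'AR$. Thus no number of single-pathway IVs identifies anything there.

Averaging all traits over a common time window multiplies $\mu_k$ by the squared modulus of the window's Fourier transform. Measurement error cancels from the contrasts if, given $Z_k$, it is uncorrelated with $V$ and has constant mean and covariance. Both situations are therefore covered.

## 3 Identification of causal effects and directions

Let $Q_k=I-\gamma_k\gamma_k^\top/|\gamma_k|^2$ and define the observable linear map

$$
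g_k(N)=Q_k(N\Delta_k+\Delta_kN^\top)Q_k .
$$

**Lemma 1.** *If $Z_k$ is single-pathway, then $g_k(A)=0$.*

To see why, consider the part of $V$ driven by the pathway and take $x\perp\gamma_k$. The pathway does not enter the equation of $x^\top AV$, whose time derivative is therefore $-x^\top V$. A stationary process is uncorrelated with its derivative, whatever its spectrum.

Write $\mathcal K=\{N:g_k(N)=0\text{ for all }k\}$. The inverse of every compatible drift belongs to $\mathcal K$. Hence $M$ is identified up to scale whenever $\dim\mathcal K=1$, a condition that involves only observable moments.

### 3.1 Bi-directional causal effect identification

Let $V=(X,Y)^\top$ and put $\delta_k=\Delta_k(\gamma_{k,Y},-\gamma_{k,X})^\top$.

**Theorem 1.** *Let $d=2$.*

*(a) If $Z_k$ is fluctuating and $b_k$ is not an eigenvector of $M$, then $\delta_k\neq0$, and the loading is proportional to $\delta_k$ in every compatible model.*

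*(b) Suppose that three IVs satisfy the conditions of (a) and have pairwise non-proportional loadings. Write $\gamma_3=x_1\gamma_1+x_2\gamma_2$ and $\delta_3=y_1\delta_1+y_2\delta_2$. Then $\dim\mathcal K=1$ and*

$$
M\propto(y_1\delta_1,\;y_2\delta_2)\,(x_1\gamma_1,\;x_2\gamma_2)^{-1}.
$$

Both causal effects are thus available in closed form, without a valid IV or a sign restriction. By (a), such an IV has no direct effect on $Y$ if and only if $\delta_{k,Y}=0$.

**Example 2.** Take the drift of Example 1 with $\beta=1$, and a white-noise pathway with loading $b=(u,v)^\top$ whose intensity rises by 4. Then

$$
\gamma=\begin{pmatrix}u\\u+v\end{pmatrix},\qquad
\Delta=\begin{pmatrix}2u^2&u^2+2uv\\u^2+2uv&u^2+2uv+2v^2\end{pmatrix},\qquad \delta=u^2b .
$$

The Wald ratio $1+v/u$ is biased, while $\delta$ reveals the pleiotropy.

### 3.2 Network identification

**Theorem 2.** *Let $d\ge2$, and let $M$ be any stable matrix with distinct eigenvalues. Consider three fluctuating IVs with any fixed measures $\mu_1,\mu_2,\mu_3$. For all $(b_1,b_2,b_3)$ outside a proper algebraic subset of $\mathbb R^{3d}$, we have $\dim\mathcal K=1$. Consequently, all direct effects, the causal graph and the ratios of adjustment rates are identified.*

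The measures $\mu_k$ are unknown to the analyst and need not be generic. Neither need $M$ be generic, apart from having distinct eigenvalues. That condition holds for almost all drifts supported on any given graph, sparse or dense, cyclic or acyclic.

One may instead fix the loadings and take the drift to be generic.

**Corollary 1.** *Let $d\ge3$. Fix three fluctuating IVs with linearly independent loadings, for example three IVs that each act on one trait. Then $\dim\mathcal K=1$ for almost every stable $M$.*

The results also apply to the recursion by which Li, Duan and Li (2024) interpret feedback, once its disturbance may vary.

**Corollary 2.** *Let $V(t)=BV(t-1)+R(t)$, where $B$ has zero diagonal and spectral radius below one. Suppose that three single-pathway IVs have spectral contrasts with nonzero densities of one sign. Put $A=(I+B)(I-B)^{-1}$. If $M=A^{-1}$ and the loadings satisfy the conditions of Theorem 1(b), or if $B$ has distinct eigenvalues and the loadings lie outside a null set, then $B$ is identified.*

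To state converses we need a fully specified distribution. In a *Gaussian pathway model*, the $Z_k$ are independent and

$$
R=\xi+\sum_{k=1}^p\sum_{l=1}^s b_{kl}W_{kl}.
$$

Given $Z$, these processes are independent, stationary and Gaussian. The law of $\xi$ does not depend on $Z$, and $W_{kl}$ has mean $Z_k$ and spectral measure $\nu_{kl,Z_k}$. The model is *regular* if each $\nu_{kl,1}$ has infinite support, each $b_{kl}$ is cyclic for $M$, and the part of $V$ driven by $\xi$ has a positive definite covariance.

**Theorem 3.** *Consider a regular Gaussian pathway model with $s=1$.*

*(a) Every drift sufficiently near $M$ whose inverse lies in $\mathcal K$ is compatible. Hence $M$ is identified up to scale if and only if $\dim\mathcal K=1$.*

*(b) With two fluctuating IVs, $M$ is never identified up to scale. Moreover, $B$ is not identified unless $d=2$ and both loadings are multiples of coordinate vectors.*

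### 3.3 Instruments with several pathways

An IV has *$s$ pathways* if, for a $d\times s$ matrix $b$, its mean contrast $m_{k,1}-m_{k,0}$ is nonzero and equals the sum of the columns of $b$, and $F_{k,1}-F_{k,0}=b\mu b^\top$. Here $\mu$ is a Hermitian matrix measure, not necessarily positive. This allows arbitrary changes in the lags and correlations among the pathways. The proof of Lemma 1 gives

$$
\gamma_k=\sum_{l=1}^s\Gamma_{kl},\qquad
\mathcal L_A(\Delta_k)=\sum_{l=1}^s\Gamma_{kl}\circ c_{kl}, \tag{3}
$$

where the $\Gamma_{kl}$ are the columns of $Ab$ and the vectors $c_{kl}$ depend on the spectra. When $M$ has distinct eigenvalues, almost every value of $\theta_k=(\Gamma_{kl},c_{kl})_{l\le s}\in\mathbb R^{2ds}$ arises from a regular Gaussian pathway model (Section S4).

**Theorem 4.** *Let $M$ be stable with distinct eigenvalues. In the true and the competing models, let every IV have $s$ pathways. The following hold for almost all $(\theta_1,\dots,\theta_p)$.*

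*(a) If $2s\le d$ and $p\ge d^2$, then $M$ is identified up to scale.*

*(b) Suppose that the IVs may also have arbitrary direct effects on the means. If $2s<d$ and $p\ge d^2$, then every compatible drift is proportional to $M$ or to $M^{-1}$. In particular, it is identified which traits are ancestors of which.*

*(c) Both thresholds on $s$ are sharp. If $2s>d$ in (a), or $2s\ge d$ in (b), then in a regular Gaussian pathway model every drift near $M$ is compatible, for any $p$.*

Unlike Theorem 2, this result is generic in the spectra as well as in the loadings. The second solution in (b) interchanges direct and total effects. It satisfies the same rank restrictions because $\mathcal L_M(\Delta)=M\mathcal L_A(\Delta)M^\top$. Linking the means to the pathways, as in (a), removes it.

## 4 Proposed method

### 4.1 Estimation by voting

We now allow some candidate IVs to violate Definition 1 arbitrarily. Assume $\gamma_k\ne0$ for all $k$, and let $\mathcal V=\{k:g_k(A)=0\}$.

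**Assumption 1.** Some three members of $\mathcal V$ have only the multiples of $A$ as common solutions of their equations. Every matrix that is not a multiple of $A$ solves $g_k(N)=0$ for fewer than $|\mathcal V|$ indices $k$.

This is a plurality rule for pathways, and no IV needs to be valid. It holds if $M$ has distinct eigenvalues and $K>(p+2)/2$, $K\ge3$, of the candidates are fluctuating, with loadings outside a null set. Indeed, by Theorem 2 a false matrix fits at most two of these, and therefore at most $2+p-K<K$ candidates in all.

Given $n$ independent subjects, let $\hat g_k$ be $g_k$ with sample contrasts in place of $\gamma_k$ and $\Delta_k$. Put $t_n=n^{-1/2}\log n$. The following procedure adapts the voting idea of Guo et al. (2018).

**Algorithm 1.**

1. For each triple $T$ of IVs, let $\hat N_T$ minimize $\sum_{k\in T}\|\hat g_k(N)\|^2$ subject to $\|N\|=1$.
2. Let $\hat{\mathcal V}$ be a largest set among the sets $\{k:\|\hat g_k(\hat N_T)\|\le t_n\}$.
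3. Let $\hat A$ minimize $\sum_{k\in\hat{\mathcal V}}\|\hat g_k(N)\|^2$ subject to $\|N\|=1$.
4. Set $\hat M=\hat A^{-1}$ and $\hat B_{jl}=-\hat M_{jl}/\hat M_{jj}$ for $j\neq l$. Report the edge $l\to j$ if $|\hat B_{jl}|>t_n$.

Each minimization is an eigenvector computation. The point estimates need only the trait means and covariances by genotype.

### 4.2 Theoretical guarantees

**Theorem 5.** *Fix $d$ and $p$. Suppose that Assumption 1 holds, $E|V|^4<\infty$, and $0<\operatorname{pr}(Z_k=1)<1$ for all $k$. With probability tending to one, $\hat{\mathcal V}=\mathcal V$ and the reported graph is the causal graph. Moreover, $\sqrt n(\hat B-B)$ converges to a centered normal distribution whose covariance is consistently estimated by the delta method.*

These guarantees are pointwise. Under weak identification, one can start from any confidence region for the contrasts and retain each drift whose inverse solves at least $K$ of the equations at some point of that region. If at least $K$ IVs are single-pathway, the resulting set inherits the region's coverage.

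## 5 Discussion

Fluctuating disturbances invalidate the static use of covariance heterogeneity. They also make the covariance contrast of one pathway informative about the whole network, which is why the required number of IVs does not grow with $d$.

Our assumptions and those of Li, Duan and Li (2024) are not nested. Their IVs may change every trait-specific variance at once, but their disturbances are static and their confounders are unaffected. Our IVs may act on confounders, but through a limited number of pathways. We also assume linear, stationary, first-order dynamics, and a single pathway must reach its traits without differential delays.

Three is a threshold for identification and not a recommendation for study design. The equations can be ill-conditioned when $d$ is large, when variance effects are weak, or when disturbances are nearly static. We have not assessed finite-sample performance. Two questions remain open: a graphical criterion when both the network and the loadings are sparse, and the smallest number of IVs in Theorem 4.

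## Supplementary material

### S1 Proof of Lemma 1 and of (3)

Drop the index $k$ and allow $s$ pathways. Put $\Gamma=Ab$ and $a(\omega)=(I+\mathrm i\omega A)^{-1}\Gamma$. By (2), $\Delta=\int a\,\mu(d\omega)\,a^*$. Since $a=\Gamma-\mathrm i\omega Aa$, every Hermitian matrix $W$ satisfies

$$
(Aa)Wa^*+aW(Aa)^*=(Aa)W\Gamma^\top+\Gamma W(Aa)^* .
$$

Multiply on the left and right by real vectors orthogonal to the columns of $\Gamma$. The right side vanishes. The left side is integrable because $\|a\|^2=O\{(1+\omega^2)^{-1}\}$. Hence the form $\mathcal L_A(\Delta)$ vanishes on the orthogonal complement of the columns of $\Gamma$.

A symmetric matrix has this property exactly when it equals $\sum_l\Gamma_l\circ c_l$ for some vectors $c_l$. This gives (3). For $s=1$ we have $\Gamma=\gamma$, so $g(A)=0$. ∎

### S2 Proof of Theorem 1

Put $h=(\gamma_Y,-\gamma_X)^\top$, so that $\delta=\Delta h$. In dimension two,

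$$
h^\top a(\omega)=-\frac{\mathrm i\omega\,h^\top A\gamma}{\det(I+\mathrm i\omega A)} .
$$

Therefore

$$
h^\top\delta=(h^\top A\gamma)^2\int\frac{\omega^2\,\mu(d\omega)}{|\det(I+\mathrm i\omega A)|^2}\ne0,
$$

because $\gamma$ is not an eigenvector of $A$ and the IV is fluctuating. So $\delta\ne0$.

The equation $g(N)=0$ says that $h^\top N\delta=0$, that is, $N\delta$ is a multiple of $\gamma$. In a compatible model with drift $N^{-1}$, the loading $N^{-1}\gamma$ is therefore proportional to $\delta$. This proves (a).

For (b), the $\gamma_k$ are pairwise non-proportional, and so are the $\delta_k$. Thus $x_1,x_2,y_1,y_2$ are nonzero. If $N\in\mathcal K$, then $N\delta_k=r_k\gamma_k$ for some scalars $r_k$. Expanding $N\delta_3$ gives $y_1r_1=r_3x_1$ and $y_2r_2=r_3x_2$. Hence $N(y_1\delta_1,y_2\delta_2)=r_3(x_1\gamma_1,x_2\gamma_2)$, which determines $N$ up to scale. ∎

### S3 Proofs of Theorem 2 and its corollaries

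The plan is to choose the loadings so that one IV forces a solution to be nearly upper triangular in an eigenbasis of $A$, and another forces it to be nearly lower triangular. The remaining IV then determines the diagonal.

Write $A=P\Lambda P^{-1}$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. The $\lambda_j$ are distinct and have positive real parts. Order them so that each non-real conjugate pair is adjacent.

Let $\mu$ be the measure of a fluctuating IV. Changing its sign does not change the solutions of the IV's equation, so take $\mu\ge0$. With $x=\mathrm i\omega$, define

$$
C_{jl}=\int\frac{\mu(d\omega)}{(1+x\lambda_j)(1-x\lambda_l)},
$$

$$
\mathcal N=\{X\in\mathbb C^{d\times d}:\text{for some }y\in\mathbb C^d,\ (XC+CX^\top)_{jl}=y_j+y_l\text{ for all }j,l\}.
$$

The matrix $C$ is symmetric because $\mu$ is. Take the part that is even in $x$ of the identity

$$
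\frac{\lambda_j+\lambda_l}{(1+x\lambda_j)(1-x\lambda_l)}=\frac{\lambda_j}{1+x\lambda_j}+\frac{\lambda_l}{1-x\lambda_l}
$$

and integrate. This gives

$$
(\lambda_j+\lambda_l)C_{jl}=\lambda_jC_{jj}+\lambda_lC_{ll}, \tag{4}
$$

so $\Lambda\in\mathcal N$.

**Lemma S1.** *The space $\mathcal N$ contains no nonzero strictly lower triangular matrix and no nonzero strictly upper triangular matrix.*

*Proof.* Reversing the order keeps conjugate pairs adjacent, so it suffices to treat the lower triangular case. Suppose that $X\in\mathcal N$ is strictly lower triangular and that its first nonzero row is row $m\ge2$, with entries $r_1,\dots,r_{m-1}$.

The $(j,j)$ equations give $y_j=0$ for $j<m$. The $(m,j)$ equations then give $\sum_{l<m}r_lC_{lj}=y_m$ for every $j\le m$. Subtracting the equation for $j=m$ yields

$$
\int\Big(\sum_{l<m}\frac{r_l}{1+x\lambda_l}\Big)\Big(\frac1{1-x\lambda_j}-\frac1{1-x\lambda_m}\Big)\mu(d\omega)=0,\qquad j<m. \tag{5}
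$$

Put $\chi(x)=\prod_{l<m}(1+x\lambda_l)$. The first factor in (5) is $f(x)/\chi(x)$, where $f$ is a polynomial of degree at most $m-2$. It is nonzero because the $\lambda_l$ are distinct.

The $m-1$ second factors are linearly independent. Each has the form

$$
\frac{-x\,q(x)}{\chi(-x)(1-x\lambda_m)},\qquad \deg q\le m-2,
$$

so together they span all functions of this form. Choose $q$ to agree with $\overline f$ on the imaginary axis. Then

$$
\int|f(x)|^2w(x)\,\mu(d\omega)=0,\qquad w(x)=\frac{-x}{\chi(x)\chi(-x)(1-x\lambda_m)} . \tag{6}
$$

We claim that $\operatorname{Re}w>0$ for $\omega\ne0$. There are two cases.

- If $\{\lambda_1,\dots,\lambda_{m-1}\}$ is closed under conjugation, then $\chi(-x)=\overline{\chi(x)}$. Thus $w=|\chi(x)|^{-2}(\lambda_m-1/x)^{-1}$.
- Otherwise $\lambda_m=\overline{\lambda_{m-1}}$, and the first $m-2$ eigenvalues are closed under conjugation. Since $(1+x\lambda_{m-1})(1-x\lambda_m)=|1+x\lambda_{m-1}|^2$, we get $w=|\chi(x)|^{-2}(\lambda_{m-1}-1/x)^{-1}$.

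In both cases the claim follows, because $1/x$ is purely imaginary and the eigenvalues have positive real parts. The integrand in (6) therefore has positive real part outside a finite set, on which it vanishes. Since $\mu$ has infinite support, (6) is impossible. ∎

**Lemma S2.** *The diagonal matrices in $\mathcal N$ are the multiples of $\Lambda$.*

*Proof.* If $\operatorname{diag}(u_1,\dots,u_d)\in\mathcal N$, then $(u_j+u_l)C_{jl}=u_jC_{jj}+u_lC_{ll}$. Eliminating $C_{jl}$ by (4) gives

$$
(C_{jj}-C_{ll})(u_l\lambda_j-u_j\lambda_l)=0 .
$$

The $C_{jj}$ are not all equal. If they were, (4) would make all entries of $C$ equal. Then $e_2e_1^\top$ would belong to $\mathcal N$, contrary to Lemma S1.

The graph joining $j$ and $l$ whenever $C_{jj}\ne C_{ll}$ is thus complete multipartite with at least two parts, and hence connected. So $u_j/\lambda_j$ does not depend on $j$. ∎

*Proof of Theorem 2.* We parametrize the loadings by $\gamma_k=Ab_k$. The contrast

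$$
\Delta_k=\int(I+xA)^{-1}\gamma_k\gamma_k^\top(I-xA^\top)^{-1}\mu_k(d\omega)
$$

is a polynomial in $\gamma_k$. The equation $g_k(N)=0$ says that the form $\mathcal L_N(\Delta_k)$ vanishes on the span of the vectors $\gamma_{k,j}e_l-\gamma_{k,l}e_j$. So $\mathcal K$ is the kernel of a matrix with $d^2$ columns whose entries are real polynomials in $(\gamma_1,\gamma_2,\gamma_3)$. This kernel always contains $A$.

It suffices to find one *complex* triple at which the kernel has dimension one. Some minor of order $d^2-1$ is then a nonzero polynomial, and its real zero set is the required exceptional set.

Take $\gamma_k=PD_k\mathbf 1$, where $D_k$ is an invertible diagonal matrix and $\mathbf 1$ is the vector of ones. Let $C_k$ and $\mathcal N_k$ correspond to $\mu_k$. Then $\Delta_k=PD_kC_kD_kP^\top$. Writing $N=PXP^{-1}$, the $k$th equation becomes

$$
D_k^{-1}XD_k\in\mathcal N_k .
$$

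For $t>1$, choose

$$
D_1=I,\qquad D_2=\operatorname{diag}(t^{-1},\dots,t^{-d}),\qquad D_3=D_2^{-1}.
$$

Suppose that the kernel has dimension at least two along a sequence $t\to\infty$. Then there are solutions $X_t$ of unit norm that are orthogonal to $\Lambda$.

Let $L(Y)$ and $U(Y)$ denote the strictly lower and strictly upper parts of $Y$. By Lemma S1, the map $Y\mapsto Y-L(Y)$ is injective on $\mathcal N_2$. Hence there is a constant $c$, independent of $t$, such that

$$
\|L(Y)\|\le c\,\|Y-L(Y)\|\qquad(Y\in\mathcal N_2).
$$

The matrix $Y=D_2^{-1}X_tD_2$ has entries $t^{j-l}(X_t)_{jl}$. Therefore

$$
t\,\|L(X_t)\|\le\|L(Y)\|\le c\,\|Y-L(Y)\|\le c .
$$

The third IV gives $\|U(X_t)\|=O(1/t)$ in the same way. A subsequence of $X_t$ thus converges to a diagonal matrix of unit norm that belongs to $\mathcal N_1$ and is orthogonal to $\Lambda$. This contradicts Lemma S2. ∎

*Proof of Corollary 1.* By Theorem 2, some stable $M_0$ and some linearly independent triple $b_k^0$ give $\dim\mathcal K=1$ for the specified measures. Choose an invertible $G$ with $Gb_k^0=b_k$ for $k=1,2,3$. The drift $GM_0G^{-1}$ with loadings $b_k$ has contrasts $G\gamma_k$ and $G\Delta_kG^\top$. Its solution space is $G\mathcal KG^{-1}$, of dimension one.

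By (2), the relevant minor is real-analytic in $M$. The open set of stable matrices is star-shaped about $I$, and hence connected. The minor is not identically zero, so it vanishes only on a null set. ∎

*Proof of Corollary 2.* The matrix $A$ is stable, and $\gamma=(I-B)^{-1}b$. For $|\phi|<\pi$ and $\omega=\tan(\phi/2)$,

$$
(I-e^{-\mathrm i\phi}B)^{-1}b=(1+\mathrm i\omega)(I+\mathrm i\omega A)^{-1}\gamma .
$$

The contrasts therefore have the form treated above, with $\mu$ replaced by $1+\omega^2$ times its image under $\phi\mapsto\omega$. For competing models, the identity in Section S1 extends to $\phi=\pi$ by continuity. Theorem 1 or 2 shows that any compatible $B'$ equals $I-2(I+\kappa A)^{-1}$ for some $\kappa>0$.

If $\operatorname{Re}\lambda>0$, then $\operatorname{Re}(1+\kappa\lambda)^{-1}$ is strictly decreasing in $\kappa$. Indeed, its derivative has the sign of $-(1+\kappa^2|\lambda|^2)\operatorname{Re}\lambda-2\kappa|\lambda|^2$. So $\operatorname{tr}B'$ is strictly increasing in $\kappa$, and $\operatorname{tr}B'=0$ forces $\kappa=1$. ∎

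### S4 Proof of Theorem 3

We first show that the vectors $c_{kl}$ are free parameters, a fact that goes back to Georgiou (2002). Let $\gamma$ be cyclic for $A$. Then

$$
a(\omega)=(I+\mathrm i\omega A)^{-1}\gamma=\frac{\sum_{j=0}^{d-1}(\mathrm i\omega)^jv_j}{\det(I+\mathrm i\omega A)}, \tag{7}
$$

where $v_j$ equals $(-A)^j\gamma$ plus a combination of lower powers. The $v_j$ therefore form a basis.

Let $\nu$ be a spectral measure with infinite support, and let $\psi$ range over bounded even functions. In the basis $v_j$, the diagonal entries of $\int aa^*\psi\,d\nu$ are

$$
\int\omega^{2j}|\det(I+\mathrm i\omega A)|^{-2}\psi\,d\nu,\qquad j=0,\dots,d-1 .
$$

These are linearly independent functionals of $\psi$. By Section S1, the matrices $\int aa^*\psi\,d\nu$ lie in the $d$-dimensional space $\mathcal L_A^{-1}(\gamma\circ\mathbb R^d)$, so they fill it. Every value of $c$ is thus attained by a pair of spectral measures $\kappa\nu$ and $(\kappa+\psi)\nu$, with $\kappa>\sup|\psi|$.

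**Lemma S3.** *In a regular Gaussian pathway model, let $\Gamma_{kl}=Ab_{kl}$, and let $\Gamma_{kl}\circ c_{kl}$ be the contribution of $W_{kl}$ to $\mathcal L_A(\Delta_k)$. Suppose that $(N,\Gamma',c')$ is sufficiently near $(A,\Gamma,c)$ and satisfies (3) with the same $\gamma_k$ and $\Delta_k$. Then $N^{-1}$ is compatible. If direct mean effects are unrestricted, the first equation in (3) is not needed.*

*Proof.* Use the loadings $N^{-1}\Gamma'_{kl}$ and keep each $\nu_{kl,0}$. Replace $\nu_{kl,1}$ by $(1+\psi_{kl})\nu_{kl,1}$, chosen so that this pathway contributes $\mathcal L_N^{-1}(\Gamma'_{kl}\circ c'_{kl})$ to $\Delta_k$.

To see that this is possible, fix $d$ bounded even functions whose images under $\psi\mapsto\int aa^*\psi\,d\nu_{kl,1}$ form a basis at the true parameters. By continuity, their images form a basis of $\mathcal L_N^{-1}(\Gamma'_{kl}\circ\mathbb R^d)$ at nearby parameters. The required coefficients tend to zero as the perturbation does, so $1+\psi_{kl}>0$.

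Finally, replace $\xi$ by a time-constant Gaussian vector that restores the mean and covariance of $V$ given $Z=0$. The required covariance is positive definite by regularity and continuity. In both models, $V$ given $Z$ is Gaussian with mean and covariance affine in $Z$, and the coefficients agree. When direct mean effects are unrestricted, choose them to match the $\gamma_k$. ∎

For (a), let $N\in\mathcal K$ be near $A$. Then $\mathcal L_N(\Delta_k)=\gamma_k\circ c_k'$ with $c'_k$ near $c_k$, because $c\mapsto\gamma_k\circ c$ is injective. Lemma S3 applies.

For (b), each IV imposes at most $d(d-1)/2$ equations, so $\dim\mathcal K\ge d\geq2$. By (a), $M$ is not identified up to scale.

Suppose that $B$ is identified. Then every $N\in\mathcal K$ near $A$ has the form $AD$ with $D$ diagonal. Comparing dimensions gives $\mathcal K=\{AD:D\text{ diagonal}\}$. Taking $D=e_je_j^\top$, the form $(Ae_j)\circ(\Delta_ke_j)$ vanishes on $\gamma_k^\perp$. So, for each $j$, either $Ae_j$ or $\Delta_ke_j$ is a multiple of $\gamma_k$.

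By (7), $\Delta_k$ is definite for a fluctuating IV with a cyclic loading. Each of the two alternatives can therefore hold for at most one $j$. Hence $d=2$, and $b_k=M\gamma_k$ is a multiple of a coordinate vector for both $k$. ∎

### S5 Proof of Theorem 4

A compatible drift $N^{-1}$ satisfies the following for each IV:

- in (a), the form $\mathcal L_N(\Delta_k)$ has rank at most $2s-2$ on $\gamma_k^\perp$;
- in (b), the matrix $\mathcal L_N(\Delta_k)$ has rank at most $2s$.

For fixed $A$, these are polynomial conditions on $(N,\theta_k)$. Call a stable $N$ *false* if it is not proportional to $A$ in case (a), and not proportional to $A$ or $A^{-1}$ in case (b).

We show below that no false $N$ satisfies its condition for all $\theta_k$. Granting this, we count dimensions as in Sontag (2002). The semialgebraic set of solutions $(N,\theta_1,\dots,\theta_p)$ with $N$ false and $\|N\|=1$ has dimension at most

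$$
d^2-1+p(2ds-1)<2dsp .
$$

Its projection onto $(\theta_1,\dots,\theta_p)$ is therefore null.

Suppose, then, that a stable $N$ satisfies its condition for all real $\theta$, and hence for all complex $\theta$. Let $\Phi=\mathcal L_N\mathcal L_A^{-1}$, an invertible map of symmetric matrices.

*Part (a).* Fix a real $\gamma\ne0$. Let $\mathcal R_\gamma$ be the variety of complex symmetric matrices of rank at most $2s-2$ on $\gamma^\perp$. If $\sum_l\Gamma_l=\gamma$, then

$$
\sum_{l\le s}\Gamma_l\circ c_l=\gamma\circ c_s+\sum_{l<s}\Gamma_l\circ(c_l-c_s). \tag{8}
$$

Over $\mathbb C$, every symmetric matrix of rank at most $2r$ is a sum of $r$ terms $u\circ v$. So (8) parametrizes all of $\mathcal R_\gamma$. Thus $\mathcal R_\gamma$ is irreducible and $\Phi\mathcal R_\gamma\subseteq\mathcal R_\gamma$. Equality of dimensions gives $\Phi\mathcal R_\gamma=\mathcal R_\gamma$.

The translations that preserve $\mathcal R_\gamma$ are exactly those by elements of $\gamma\circ\mathbb C^d$. To see this, let $S$ be nonzero on $\gamma^\perp$ and diagonalize it there. Since $2s-2<d-1$, there is a form of rank at most $2s-2$ on $\gamma^\perp$ whose sum with $S$ has larger rank than $2s-2$.

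It follows that $\Phi$ preserves $\gamma\circ\mathbb C^d$ for every $\gamma$. Hence $N$ solves the equation of every single-pathway IV of the system $M$. Theorem 2 gives $N\propto A$.

*Part (b).* The same argument shows that $\Phi$ maps the variety of symmetric matrices of rank at most $2s$ onto itself. We use two classical facts about complex symmetric matrices.

- For $0<r<d$, the singular locus of the variety of rank at most $r$ is the variety of rank at most $r-1$ (Harris and Tu, 1984).
- An invertible linear map that preserves the set of rank-one matrices has the form $S\mapsto GSG^\top$ (Lim, 1979).

Applying the first fact repeatedly and then the second gives $\Phi(S)=GSG^\top$. Evaluating $\mathcal L_N=\Phi\mathcal L_A$ at $vv^\top$ yields

$$
(Nv)\circ v=(GAv)\circ(Gv)\qquad(v\in\mathbb C^d).
$$

By unique factorization of quadratic forms, each $v$ is proportional to $Gv$ or to $GAv$. Both conditions are algebraic and $\mathbb C^d$ is irreducible, so one of them holds for all $v$. If $G\propto I$, then $N\propto A$. If $G\propto A^{-1}$, then $N\propto A^{-1}$.

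Each of $M$ and $M^{-1}$ is a polynomial in the other, so their graphs have the same ancestor relation.

*Part (c).* With $\gamma$ held fixed, the image of the derivative of (8) is the sum of the spaces $u\circ\mathbb R^d$, where $u$ ranges over the $2s-1$ vectors $\gamma$, $\Gamma_l$ and $c_l-c_s$, $l<s$. If $2s>d$, these vectors span $\mathbb R^d$ for almost every $\theta$. The map $\theta\mapsto(\sum_l\Gamma_l,\sum_l\Gamma_l\circ c_l)$ is then a submersion. For every $N$ near $A$, equations (3) therefore have a solution near $\theta_k$, and Lemma S3 applies.

With unrestricted means, only the second component of this map matters. It is a submersion when the $2s$ vectors $\Gamma_l$ and $c_l$ span $\mathbb R^d$, which holds almost everywhere if $2s\ge d$. ∎

### S6 Proof of Theorem 5

The sample contrasts are jointly asymptotically normal. Hence $\hat g_k-g_k=O_p(n^{-1/2})$ as linear maps.

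For the triple $T$ in Assumption 1, the smallest eigenvalue of the population quadratic form is zero and simple. So $\hat N_T=\pm A/\|A\|+O_p(n^{-1/2})$. With probability tending to one, every member of $\mathcal V$ votes for $\hat N_T$, and thus $|\hat{\mathcal V}|\ge|\mathcal V|$.

If a set $\mathcal S$ of equations has no common nonzero solution, then $\min_{\|N\|=1}\max_{k\in\mathcal S}\|g_k(N)\|>0$. There are finitely many sets $\mathcal S$. Hence, with probability tending to one, the equations in $\hat{\mathcal V}$ have a common nonzero solution. By Assumption 1 it is a multiple of $A$, and so $\hat{\mathcal V}=\mathcal V$.

On this event, $\hat A$ is the eigenvector of a simple eigenvalue, and its sign cancels from $\hat B$. Thus $\hat B$ is a fixed smooth function of the sample contrasts, and that function equals $B$ at their population values. The delta method gives asymptotic normality and a consistent covariance estimator. Finally, $t_n\to0$ and $\sqrt n\,t_n\to\infty$ give consistency of the graph. ∎
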